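# Convergence rates for penalized likelihood inversion of Poisson and empirical process data: binning, vanishing intensities and the cost of a small offset

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Tikhonov regularization with a Kullback–Leibler data term for linear and nonlinear equations $F(f^\dagger)=g^\dagger$. The intensity $g^\dagger\ge0$ lives on a $d$-dimensional domain and is observed through a Poisson or empirical process of size $n$. We assume that $F$ is Lipschitz from a Hilbert space into $H^u$ and bounded in $L^\infty$ on a ball around $f^\dagger$, and that $f^\dagger$ satisfies a variational source condition of order $\tau$. Simayi, Sprung and Hohage came arbitrarily close to the optimal rate $n^{-\tau/(2\tau+2u+d)}$ when $u>d/2$ and the logarithm is shifted by a fixed offset $\delta>0$. We prove an error bound for every offset, including zero, with no lower bound on $g^\dagger$. For suitably binned counts it gives the optimal rate for every $u>0$, also with a data-driven bin width. For unbinned data and $u>d/2$ it gives the optimal rate if $\delta>0$ is fixed or $1/g^\dagger$ is integrable over $\{g^\dagger>0\}$. For general $g^\dagger$ and $0\le\delta\le1$ the unbinned rate is
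$$\min\Big\{(n\delta^{d/(2u)})^{-\frac{\tau}{2\tau+2u+d}},\ n^{-\frac{\tau}{2\tau+2u+2d+d\tau/u}}\Big\}.$$
For linear isomorphisms of the periodic Sobolev scale, $\tau<u$ and the constraint $F(f)\ge0$, this rate is exact in the worst case, however the regularization parameter is chosen.

**Keywords:** Optimal order, variational regularization, Poisson process, empirical process, offset, binning, effective dimension.

## 1. Introduction

Let $\mathbb X$ be a real Hilbert space, $\mathscr B\subset\mathbb X$, and let $\mathbb M\subset\mathbb R^d$ be a bounded Lipschitz domain. We study the equation
$$F(f^\dagger)=g^\dagger,\tag{1}$$
where the possibly nonlinear operator $F$ maps $\mathscr B$ to non-negative functions in $H^u(\mathbb M)$, $u>0$. The data $G_n$ form a rescaled Poisson process or an empirical process with density $g^\dagger$. The first model arises in emission tomography and fluorescence microscopy [9], and the second in parameter identification for stochastic differential equations [5].

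We reconstruct $f^\dagger$ by
$$\widehat f_\alpha\in\operatorname*{argmin}_{f\in\mathscr B}\Big[\mathscr S(F(f))+\frac\alpha2\|f\|_{\mathbb X}^2\Big],\qquad
\mathscr S(g):=\int_{\mathbb M}g\,dx-\int_{\mathbb M}\ln(Q_bg+\delta)\,(dG_n+\delta\,dx).\tag{2}$$
Here $\delta\ge0$ is an offset, and $Q_b$ averages over detector bins of width $b$, with $Q_0=I$ for unbinned data. For $\delta=0$ this is the penalized maximum likelihood estimator. Throughout, global minimizers are assumed to exist and to be chosen measurably.

Antoniadis and Bigot [1] obtained optimal rates for linear problems with a wavelet method. Sieve and multiscale likelihood methods were analysed by Szkutnik [23] and by Kolaczyk and Nowak [11]. For nonlinear operators, Werner and Hohage [27] and Dunker and Hohage [5] proved rates for (2) that are not of optimal order. The offset enters [27] because the concentration inequality used there requires a bounded logarithm. Weidling, Sprung and Hohage [26] reached the optimal order for Gaussian noise. Simayi, Sprung and Hohage [20] carried that approach over to the present noise models; see also the theses [22, 28]. For $b=0$, fixed $\delta>0$ and $u>d/2$, they obtained the rate $n^{-\tau/(2\tau+2u+\tilde d)}$ for every $\tilde d>d$. The case $\tilde d=d$ was left conditional on a conjecture.

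Beyond this loss in the exponent, two restrictions remain. The condition $u>d/2$ excludes the Radon transform, for which $u=(d-1)/2$. The fixed offset excludes the likelihood itself, and it was unclear whether the offset is only a device of the proofs. Small intensities are known to change statistical behaviour in direct estimation [16, 18], and low-count data terms are compared mode by mode in [21]. We are not aware of an earlier determination of the rate of (2) as a function of $\delta$.

In this paper we prove the following, under Assumptions 4.1 and 4.2 and the Hölder condition (14).

- With bins of the right width, (2) attains $n^{-\tau/(2\tau+2u+d)}$ for all $u>0$ and all $\delta\in[0,1]$. The width can be chosen from the data at no loss in the rate.
- Without bins and for $u>d/2$, the same rate holds whenever $\int_{\{g^\dagger>0\}}(g^\dagger+\delta)^{-1}dx$ stays bounded. This contains the case $\tilde d=d$ of [20].
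- Without bins, for $u>d/2$ and arbitrary $g^\dagger$, the rate displayed in the abstract holds. For the linear operators of Theorem 4.9 it cannot be improved. For these operators, every sequence of offsets tending to zero loses the optimal order in the worst case.

The proofs avoid negative Besov norms. Instead, we cut $\mathbb M$ into cells, each of which contributes only $O(1/n)$ to the log-likelihood ratio, and count the cells. The count uses the adaptive partitions of Birman and Solomyak [3]. A density-dependent partition also serves as an effective dimension in the work of Ray and Schmidt-Hieber [18] on Le Cam distances. We control the logarithm near zero by the classical passage from $g$ to $(g+g^\dagger)/2$, see [2, 25].

Section 2 collects facts on the two processes and on binning. Section 3 proves the deviation inequality. Section 4 recalls the known rates, proves the main result, Theorem 4.7, and establishes its sharpness in Theorem 4.9.

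## 2. Preliminaries on Poisson and empirical process data

In the *Poisson model*, $nG_n=\sum_i\delta_{x_i}$ is a Poisson process with intensity $ng^\dagger$, where $n\ge1$. In the *empirical model*, $\int g^\dagger dx=1$ and $nG_n=\sum_{i=1}^n\delta_{x_i}$ with independent points of density $g^\dagger$. In both models $\int q\,dG_n$ has mean $\int qg^\dagger dx$ and variance at most $n^{-1}\int|q|^2g^\dagger dx$.

A Poisson process $(y_i)$ with intensity $\lambda$ has independent restrictions to disjoint sets and satisfies (see [10])
$$\mathbf E\prod_i\big(1+q(y_i)\big)=\exp\int q\lambda\,dx\qquad\text{for }q\ge0.\tag{3}$$
The empirical model is the Poisson model conditioned on having exactly $n$ points. This event has probability $\mathrm e^{-n}n^n/n!\ge1/(\mathrm e\sqrt n)$. Hence every non-negative statistic $Y$ satisfies
$$\mathbf E_{\rm emp}[Y]\le \mathrm e\sqrt n\;\mathbf E_{\rm Poi}[Y].\tag{4}$$

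**Lemma 2.1.** *Let $k_1,\dots,k_I$ belong to a Hilbert space, let $\sigma_i$ be independent random signs, and let $\phi:\mathbb R\to\mathbb R$ be $1$-Lipschitz with $\phi(0)=0$. Then for $s>0$*
$$\mathbf E\exp\Big(s\sup_{\|\theta\|\le1}\sum_i\sigma_i\phi(\langle\theta,k_i\rangle)\Big)\le2\prod_i\cosh(s\|k_i\|).$$

*Proof.* The contraction principle ([12, (4.20)], [4, Theorem 11.6]) states that removing $\phi$ does not decrease the expectation of a convex increasing function of the supremum. So the left side is at most $2\,\mathbf E\cosh\|s\sum_i\sigma_ik_i\|$. Convexity of $t\mapsto\cosh\sqrt t$ gives
$$\tfrac12\big(\cosh\|x+y\|+\cosh\|x-y\|\big)\le\cosh\|x\|\cosh\|y\|,$$
and induction finishes the proof, as in Pinelis [17]. ∎

Fix $\kappa>0$. A *binning of width* $b\in(0,1]$ is a measurable partition $\mathbb M=\bigcup_{j=1}^J\mathbb M_j$ with $\operatorname{diam}\mathbb M_j\le b$ and $|\mathbb M_j|\ge\kappa b^d$. Thus $J\le|\mathbb M|\kappa^{-1}b^{-d}$. For small $\kappa$, Voronoi cells of maximal $b/2$-separated sets provide binnings of every width. The operator $Q=Q_b$ replaces a function by its mean on each bin, so for $b>0$ the estimator (2) uses only the bin counts.

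We allow $b=0$ only if $u>d/2$, so that point values are defined. We set $\ln0=-\infty$ and omit the term $\delta\,dx$ when $\delta=0$. The next lemma is a sampling inequality in the spirit of [14].

**Lemma 2.2.** *There is $C_S=C_S(u,\mathbb M,\kappa)\ge1$ such that for all $w\in H^u(\mathbb M)$*
$$\|w\|_{L^2}^2\le C_S\big(\|Qw\|_{L^2}^2+b^{2u}\|w\|_{H^u}^2\big).$$

*Proof.* Let $b>0$ and $\theta=\min\{u,1\}/2$. The Slobodeckij form of the $H^\theta$ norm gives
$$\|w-Qw\|_{L^2}^2=\sum_j\frac1{2|\mathbb M_j|}\iint_{\mathbb M_j^2}|w(x)-w(y)|^2dx\,dy\le Cb^{2\theta}\|w\|_{H^\theta}^2.$$
By interpolation and Young's inequality, the right side is at most $\frac12\|w\|_{L^2}^2+Cb^{2u}\|w\|_{H^u}^2$. Now use $\|w\|_{L^2}^2=\|Qw\|_{L^2}^2+\|w-Qw\|_{L^2}^2$. ∎

## 3. Deviation inequalities for the log-likelihood ratio

In this section $g^\dagger\in H^u(\mathbb M)$ is any non-negative function and $\delta\ge0$. Almost surely $\mathscr S(g^\dagger)$ is finite. We write
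$$\Lambda(g):=\mathscr S(g^\dagger)-\mathscr S(g),\qquad\gamma:=Qg^\dagger+\delta,\qquad\mathbb M_+:=\{g^\dagger>0\}.$$

### 3.1. Reduction to a Lipschitz integrand

Let $\phi(x)=\ln(1+x/2)$ for $x\ge-1$ and $\phi(x)=-\ln2$ for $x<-1$. Then $\phi$ is $1$-Lipschitz and $|\phi(x)|\le\ln(1+|x|)$. For measurable $A\subset\mathbb M$ define, with $0/0=0$,
$$\nu_A(w):=\int_{A\cap\{\gamma>0\}}\phi\Big(\frac w\gamma\Big)(dG_n-g^\dagger dx),\qquad D_A(w):=\int_A\frac{w^2}{\gamma+|w|}\,dx.$$
The index is omitted when $A=\mathbb M$.

Where $\gamma>0$, the last integrand equals $\gamma\,\psi(w/\gamma)$ with the convex function $\psi(x)=x^2/(1+|x|)$. Hence $D_A$ is convex and increasing in $|w|$, and
$$D_A(sw)\le s^2D_A(w)\quad(s\ge1),\qquad D_A\Big(\sum_{i=1}^kw_i\Big)\le k\sum_{i=1}^kD_A(w_i).\tag{5}$$

**Lemma 3.1.** *Almost surely, for all $0\le g\in H^u(\mathbb M)$ and $w=g-g^\dagger$,*
$$\Lambda(g)\le2\nu(Qw)-\tfrac14D(Qw).$$

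*Proof.* Almost surely all data points lie in $\{\gamma>0\}$. On this set put $y=Qw/\gamma\ge-1$. We have $\ln(1+y)\le2\phi(y)$, and for $b>0$ the function $y$ is constant on bins. Therefore
$$\Lambda(g)\le2\nu(Qw)-\int_{\{\gamma>0\}}(y-2\phi(y))\,\gamma\,dx-\int_{\{\gamma=0\}}Qw\,dx.$$
The inequality $t-\ln(1+t)\ge t^2/(2+2|t|)$ with $t=y/2$ gives $y-2\phi(y)\ge\psi(y)/4$. On $\{\gamma=0\}$ we have $Qw\ge0$, so $Qw$ equals the integrand of $D(Qw)$ there. ∎

### 3.2. Definition of the effective dimension

Let $\alpha>0$. For $b>0$ put $\mathscr N(\alpha):=J$. For $b=0$, call a half-open cube $A\subset\mathbb R^d$ of side $\ell$ *admissible* if
$$\ell^{2u-d}\int_{A\cap\mathbb M_+}\frac{dx}{g^\dagger+\delta+\eta_\ell}\le\alpha,\qquad\text{where }\eta_\ell:=\frac{\ell^{u-d/2}}{\sqrt{n\alpha}}.\tag{6}$$
Let $\mathscr N(\alpha)$ be the least number of disjoint admissible cubes covering $\mathbb M_+$. The quantity $\eta_\ell$ acts as an offset supplied by the penalty.

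Finally, set $\overline{\mathscr N}=\mathscr N$ in the Poisson model and $\overline{\mathscr N}=\mathscr N+\ln(\mathrm en)$ in the empirical model.

**Lemma 3.2.** *Let $b=0$ and $I_\delta:=\int_{\mathbb M_+}(g^\dagger+\delta)^{-1}dx\le|\mathbb M|/\delta$. Then, with $C=C(u,\mathbb M)$,*
$$\mathscr N(\alpha)\le C\Big(1+\min\big\{(I_\delta/\alpha)^{\frac d{2u}},\ (n/\alpha)^{\frac d{2u+d}}\big\}\Big).$$

*Proof.* The left side of (6) is at most $\ell^{2u}/\eta_\ell$. So every cube with $\ell^{2u+d}\le\alpha/n$ is admissible, and a uniform grid gives the second bound.

For the first bound, start from a cube of side $\ell_0$ containing $\mathbb M$ and subdivide non-admissible cubes dyadically. This process terminates. The number of subdivided cubes of side $\ell=2^{-k}\ell_0$ is at most
$$\min\{(\ell_0/\ell)^d,\ \ell^{2u-d}I_\delta/\alpha\}.$$
Since $2u>d$, splitting the sum over $k$ at $\ell^{2u}=\ell_0^d\alpha/I_\delta$ gives two geometric series with total at most $C(I_\delta/\alpha)^{d/(2u)}$. Each subdivision creates $2^d$ cubes. ∎

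### 3.3. Bounds on Poisson and empirical noise

We first treat a single cell. The constants below do not depend on how small or irregular $g^\dagger$ is.

**Lemma 3.3.** *Consider the Poisson model. Let $|A|>0$ and $0<g^\dagger\le\gamma$ on $A$. Let $\mathscr P$ be an $m$-dimensional space of bounded functions, none of which vanishes almost everywhere on $A$ except $0$. Let $\mathscr H$ be a separable Hilbert space of continuous functions such that, for some constant $\eta\ge0$,*
$$\sup_A|v|\le\eta\sqrt n\,\|v\|_{\mathscr H}\quad(v\in\mathscr H),\qquad D_A(\eta)\le1/n.$$
*For $\varepsilon>0$ put*
$$Z_A:=\sup_{p\in\mathscr P,\,v\in\mathscr H}\Big[2\nu_A(p+v)-\varepsilon\big(D_A(p+v)+\|v\|_{\mathscr H}^2\big)\Big]\ge0.$$
*Then $\mathbf E\exp(cnZ_A)\le C$, where $c,C>0$ depend only on $m$ and $\varepsilon$.*

*Proof.* For $t\in\mathbb N$ let $W_t$ be the set of all $w=p+v$ with $D_A(p+v)+\|v\|_{\mathscr H}^2\le t/n$.

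*Step 1: an envelope.* For such $w$ we have $|v|\le\eta\sqrt t$. By (5), $D_A(v)\le t/n$ and $D_A(p)\le4t/n$.

The set $B=\{p\in\mathscr P:D_A(p)\le4t/n\}$ is a closed, convex, symmetric neighbourhood of $0$. It contains no ray, so it is compact. Choose $p_1,\dots,p_m\in B$ with maximal absolute determinant. By Cramer's rule, each $p\in B$ equals $\sum_ja_jp_j$ with $|a_j|\le1$.

Let $\mathrm{ev}_x\in\mathscr H$ represent evaluation at $x$. In $\mathbb R^m\times\mathscr H$ we can then write $w(x)=\langle\theta,k_x\rangle$, where
$$\theta=\Big(\frac a{\sqrt{2m}},\sqrt{\frac n{2t}}\,v\Big),\qquad k_x=\Big(\sqrt{2m}\,(p_j(x))_j,\ \sqrt{\frac{2t}n}\,\mathrm{ev}_x\Big).$$
Here $\|\theta\|\le1$ and $\|k_x\|\le E(x):=\sqrt{2m}\sum_j|p_j(x)|+\sqrt{2t}\,\eta$. With $\omega:=E/\gamma$, inequality (5) gives
$$\int_A\psi(\omega)\,g^\dagger dx\le D_A(E)\le\frac{C_mt}n,\qquad C_m:=(m+1)(8m^2+2).\tag{7}$$

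*Step 2: an exponential moment.* Let $0<s\le1/2$. Jensen's inequality with an independent copy of $G_n$ yields
$$\mathbf E\exp\Big(sn\sup_{W_t}\nu_A\Big)\le\mathbf E\exp\Big(s\sup_{w\in W_t}\sum_i\sigma_i\,\phi\Big(\frac{w(y_i)}{\gamma(y_i)}\Big)\Big),$$
where $(y_i)$ is a Poisson process on $A$ with intensity $2ng^\dagger$ and the $\sigma_i$ are independent signs.

Condition on $(y_i)$. Apply Lemma 2.1 to the terms with $\omega(y_i)\le s^{-1/2}$, and bound each remaining term by $\ln(1+\omega(y_i))$. The conditional expectation is then at most $2\prod_i(1+q(y_i))$, where
$$q=\begin{cases}\cosh(s\omega)-1\le s^2\omega^2\le2s^{3/2}\psi(\omega),&\omega\le s^{-1/2},\\[2pt](1+\omega)^s-1\le2s\sqrt\omega\le4s^{5/4}\psi(\omega),&\omega>s^{-1/2}.\end{cases}$$
The second line uses convexity of $s\mapsto(1+\omega)^s$ on $[0,1/2]$. From (3) and (7) we obtain
$$\mathbf E\exp\Big(sn\sup_{W_t}\nu_A\Big)\le2\exp\big(8C_ms^{5/4}t\big).$$

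*Step 3: summation over shells.* Every pair $(p,v)$ satisfies $t-1\le n(D_A(p+v)+\|v\|_{\mathscr H}^2)\le t$ for some $t\in\mathbb N$. Hence
$$\mathbf E\exp(snZ_A/2)\le\sum_{t\ge1}2\exp\big(8C_ms^{5/4}t-s\varepsilon(t-1)/2\big).$$
Fix $s$ with $8C_ms^{1/4}\le\varepsilon/4$. Then the series converges. ∎

**Theorem 3.4.** *Let $\alpha,\varepsilon>0$. In either noise model there is a random variable $Z_\alpha\ge0$ such that almost surely, for all $0\le g\in H^u(\mathbb M)$ and $w=g-g^\dagger$,*
$$\Lambda(g)\le Z_\alpha-\tfrac18D(Qw)+\varepsilon\alpha\|w\|_{H^u}^2,\tag{8}$$
*and $\mathbf E\exp(c_1nZ_\alpha)\le\exp(C_1\overline{\mathscr N}(\alpha))$. In particular, for $t>0$,*
$$\mathbf E[Z_\alpha]\le\frac{C_1\overline{\mathscr N}(\alpha)}{c_1n},\qquad\mathbf P\big[c_1nZ_\alpha> C_1\overline{\mathscr N}(\alpha)+t\big]\le\mathrm e^{-t}.\tag{9}$$
*The constants $c_1,C_1$ depend only on $\varepsilon,u,\mathbb M$. For $b>0$ they are absolute.*

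*Proof.* By (4) it suffices to treat the Poisson model.

Let $b>0$. The law of the bin counts is unchanged if $g^\dagger$ is replaced by $Qg^\dagger$. On each bin with $Qg^\dagger>0$, apply Lemma 3.3 with $\mathscr P$ the constants, $\mathscr H=\{0\}$, $\eta=0$ and parameter $1/8$. Let $Z_\alpha$ be the sum of the resulting independent variables. Lemma 3.1 gives (8), and independence gives the exponential moment.

Let $b=0$, and take $\mathscr N(\alpha)$ disjoint admissible cubes covering $\mathbb M_+$. Let $\mathscr P$ be the polynomials of degree less than $u$, and let $|\cdot|_{H^u}$ be the Sobolev–Slobodeckij seminorm. For a cube $A$ of side $\ell$, let $\mathscr H$ consist of the $v\in H^u(A)$ that are $L^2(A)$-orthogonal to $\mathscr P$.

By the Bramble–Hilbert lemma, also valid for fractional orders [6], the seminorm is an equivalent norm on $\mathscr H$. Sobolev's embedding and scaling give
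$$\|v\|_{L^\infty(A)}\le C_u\,\ell^{u-d/2}|v|_{H^u(A)}\qquad(v\in\mathscr H).$$
Put $\|v\|_{\mathscr H}:=C_u\sqrt\alpha\,|v|_{H^u(A)}$. Then $|v|\le\eta_\ell\sqrt n\|v\|_{\mathscr H}$, and (6) says precisely that $D_{A\cap\mathbb M_+}(\eta_\ell)\le1/n$. So Lemma 3.3 applies on $A\cap\mathbb M_+$ with any parameter $\varepsilon'>0$. Cubes with $|A\cap\mathbb M_+|=0$ are discarded.

Extend $w$ to $\tilde w\in H^u(\mathbb R^d)$ by a bounded extension operator. On each cube write $\tilde w=p+v$, so that $|v|_{H^u(A)}=|\tilde w|_{H^u(A)}$. Since the cubes are disjoint,
$$\sum_A|\tilde w|_{H^u(A)}^2\le C_E\|w\|_{H^u(\mathbb M)}^2.$$
With $Z_\alpha:=\sum_AZ_{A\cap\mathbb M_+}$ it follows that
$$2\nu(w)\le Z_\alpha+\varepsilon'D(w)+\varepsilon'C_u^2C_E\,\alpha\|w\|_{H^u}^2.$$
Take $\varepsilon'=\min\{1/8,\varepsilon/(C_u^2C_E)\}$ and conclude by Lemma 3.1 and independence. Finally, (9) follows from the inequalities of Jensen and Markov. ∎

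## 4. Convergence rates for inverse problems with Poisson and empirical data

### 4.1. Source conditions and known convergence results

We measure smoothness by a variational inequality [8] and express the bias through a Fenchel conjugate [7]. Norms and inner products without index refer to $\mathbb X$.

**Assumption 4.1 (Variational source condition).** *There is a concave increasing function $\Phi\ge0$ such that for all $f\in\mathscr B$*
$$\langle f^\dagger,f^\dagger-f\rangle\le\tfrac14\|f-f^\dagger\|^2+\Phi\big(\|F(f)-g^\dagger\|_{L^2}^2\big).\tag{10}$$
The associated bias function is
$$\Psi(\lambda):=\sup_{t\ge0}\,[\Phi(t)-t/\lambda].\tag{11}$$

**Assumption 4.2 (Smoothing property).** *We have $F(f)\ge0$ on $\mathscr B$, and there are $L,K>0$ such that for $f\in\mathscr B$*
$$\|F(f)-g^\dagger\|_{H^u}\le L\|f-f^\dagger\|,\tag{12}$$
$$\|F(f)\|_{L^\infty}\le K\quad\text{whenever }\|f-f^\dagger\|\le4\|f^\dagger\|.\tag{13}$$

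For $u>d/2$, condition (13) follows from (12) by Sobolev's embedding. We say that the source condition has *order $\tau>0$ and radius $\rho$* if
$$\Psi(\lambda)\le c_0\rho^2\lambda^{\tau/u}\qquad\text{for all }\lambda>0.\tag{14}$$

Theorem 4.10 of [20] treats $b=0$, fixed $\delta>0$ and $u>d/2$. It assumes a two-sided version of (12) and boundedness of $F(\mathscr B)$ in a Besov space contained in $L^\infty$. It uses the source function $\Phi(t)=c\rho^{2u/(u+\tau)}t^{\tau/(u+\tau)}$, evaluated at the shifted Kullback–Leibler divergence. That divergence is at most $\delta^{-1}\|F(f)-g^\dagger\|_{L^2}^2$. So the setting of [20] satisfies (10)–(14).

The following verification of (14) is known [26]. We include the short proof.

**Lemma 4.3.** *Let $\mathbb X=L^2(\Omega)$, with $\Omega$ a torus or a bounded Lipschitz domain. Suppose that $\|f-f^\dagger\|_{H^u(\Omega)'}\le L\|F(f)-g^\dagger\|_{L^2}$ on $\mathscr B$. If $0<\tau<u$ and $\|f^\dagger\|_{B^\tau_{2,\infty}}\le\rho$, then (10) and (14) hold.*

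*Proof.* Since $B^\tau_{2,\infty}=(L^2,H^u)_{\tau/u,\infty}$, for each $t>0$ we can split $f^\dagger=f_1+f_2$ with $\|f_1\|_{H^u}\le C\rho t^{\tau-u}$ and $\|f_2\|\le C\rho t^\tau$. Thus
$$\langle f^\dagger,f^\dagger-f\rangle\le\tfrac14\|f-f^\dagger\|^2+C\rho^2t^{2\tau}+CL\rho t^{\tau-u}\|F(f)-g^\dagger\|_{L^2}.$$
The infimum over $t$ defines $\Phi$. The choice $t^{2u}=\lambda$ gives (14). ∎

### 4.2. Improved convergence rates

From now on $Z_\alpha$ is the variable of Theorem 3.4 with $\varepsilon=1/(16L^2)$. The estimator (2) maximizes
$$\mathscr J_\alpha(f):=\Lambda(F(f))+\alpha\langle f^\dagger,f^\dagger-f\rangle-\frac\alpha2\|f-f^\dagger\|^2$$
over $\mathscr B$, and $\mathscr J_\alpha(f^\dagger)=0$.

**Proposition 4.4.** *Let Assumptions 4.1 and 4.2 hold, and put $\lambda_\alpha:=16C_S\big((2K+\delta)\alpha+L^2b^{2u}\big)$. For each $\beta>0$, almost surely, for all $\alpha>0$ and $f\in\mathscr B$,*
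$$\mathscr J_\alpha(f)\le Z_\beta+\frac{\beta-3\alpha}{16}\|f-f^\dagger\|^2+\alpha\Psi(\lambda_\alpha).\tag{15}$$

*Proof.* Let $w=F(f)-g^\dagger$. We claim that
$$\alpha\langle f^\dagger,f^\dagger-f\rangle\le\frac{5\alpha}{16}\|f-f^\dagger\|^2+\frac18D(Qw)+\alpha\Psi(\lambda_\alpha).\tag{16}$$
If $\|f-f^\dagger\|>4\|f^\dagger\|$, this follows from the Cauchy–Schwarz inequality.

Otherwise (13) gives $\gamma+|Qw|\le2K+\delta$. Lemma 2.2 and (12) then yield
$$\|w\|_{L^2}^2\le C_S\big((2K+\delta)D(Qw)+L^2b^{2u}\|f-f^\dagger\|^2\big)\le\frac{\lambda_\alpha}{16}\Big(\frac{D(Qw)}\alpha+\|f-f^\dagger\|^2\Big).$$
Now (16) follows from (10) and $\Phi(t)\le\Psi(\lambda_\alpha)+t/\lambda_\alpha$. Add (16) to (8), taken with $\beta$ in place of $\alpha$, and use (12) once more. ∎

**Theorem 4.5.** *Let Assumptions 4.1 and 4.2 hold, and let $\alpha>0$ and $\delta\ge0$. Let $b>0$, or $b=0$ and $u>d/2$. In either noise model,*
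$$\|\widehat f_\alpha-f^\dagger\|^2\le8\Psi(\lambda_\alpha)+\frac{8Z_\alpha}\alpha,\qquad\mathbf E\|\widehat f_\alpha-f^\dagger\|^2\le8\Psi(\lambda_\alpha)+\frac{8C_1}{c_1}\,\frac{\overline{\mathscr N}(\alpha)}{n\alpha}.\tag{17}$$

*Proof.* Take $\beta=\alpha$ in (15), and use $\mathscr J_\alpha(\widehat f_\alpha)\ge0$ and (9). ∎

To describe the dependence on an offset $\delta\in[0,1]$, put
$$\vartheta:=\frac1{2\tau+2u+2d+d\tau/u},\qquad\bar\delta:=\max\{\delta,\ n^{-2(u+\tau)\vartheta}\},\qquad h:=\big(n\bar\delta^{\frac d{2u}}\big)^{-\frac1{2\tau+2u+d}}.$$
If $\bar\delta=n^{-2(u+\tau)\vartheta}$, then $h=n^{-\vartheta}$. Therefore
$$r_n(\delta):=h^\tau=\min\Big\{\big(n\delta^{\frac d{2u}}\big)^{-\frac\tau{2\tau+2u+d}},\ n^{-\tau\vartheta}\Big\}.\tag{18}$$

**Lemma 4.6.** *Let $b=0$. Put $r=r_n(\delta)$, $\alpha_*=h^{2u}$, $\ell=(\alpha_*\bar\delta)^{1/(2u)}$, $N=\ell^{-d}$ and $\mu=n\bar\delta/N$. Then*
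$$\frac Nn=\alpha_*r^2=\frac{\bar\delta}\mu,\qquad\mu\ge1,\qquad N\ge n^{d\vartheta}.\tag{19}$$
*Moreover, for all $g^\dagger$ and $R\ge1$,*
$$\mathscr N(R\alpha_*)\le C\big(1+R^{-\frac d{2u+d}}N\big).\tag{20}$$

*Proof.* The identities restate the definitions of $h$ and $\mu$. They give $\mu=\bar\delta h^{-2u-2\tau}$, which equals $1$ when $\bar\delta=n^{-2(u+\tau)\vartheta}$. Increasing $\bar\delta$ decreases $h$, so $\mu\ge1$ and $\ell\le h\le n^{-\vartheta}$.

If $\bar\delta=\delta$, the first bound of Lemma 3.2 gives (20). Otherwise $\mu=1$, so $n/\alpha_*=\ell^{-2u-d}$, and the second bound gives (20). ∎

For a data-driven choice we use Lepskiĭ's principle [13]. For $0\le j\le j_n:=\lceil\log_2n\rceil$, let $\widehat f_j$ be the estimator (2) with $b=b_j:=2^{-j}$ and $\alpha=\alpha_j:=b_j^{2u}$. With $V_j:=\kappa_0b_j^{-2u-d}/n$, set
$$\widehat\jmath:=\min\big\{j\le j_n:\ \|\widehat f_j-\widehat f_k\|\le2\sqrt{V_k}\ \text{ for all }j\le k\le j_n\big\}.$$
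Here $\kappa_0:=16\big(C_1(|\mathbb M|/\kappa+1)+1\big)/c_1$, with the absolute constants of Theorem 3.4. The rule needs no knowledge of $\tau,\rho,L$ or $K$.

**Theorem 4.7.** *Let Assumptions 4.1 and 4.2 and condition (14) hold. Let $\delta\in[0,1]$, possibly depending on $n$, and put $h_0:=(n\rho^2)^{-1/(2\tau+2u+d)}$. In either noise model and for all sufficiently large $n$, the bound*
$$\mathbf E\big[\|\widehat f-f^\dagger\|^2\big]^{1/2}\le C\rho^{\frac{2u+d}{2\tau+2u+d}}\,n^{-\frac\tau{2\tau+2u+d}}\tag{21}$$
*holds in each of the following cases.*

*(i) $u>0$ is arbitrary, and $\widehat f=\widehat f_\alpha$ with $b=h_0$ and $\alpha=h_0^{2u}$.*

*(ii) $u>0$ is arbitrary, and $\widehat f=\widehat f_{\widehat\jmath}$.*

*(iii) $u>d/2$ and $I_\delta\le I<\infty$, and $\widehat f=\widehat f_\alpha$ with $b=0$ and $\alpha=h_0^{2u}$.*

*Without any condition on $I_\delta$, the following holds.*

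*(iv) If $u>d/2$, $b=0$ and $\alpha=\alpha_*$, then*
$$\mathbf E\big[\|\widehat f_\alpha-f^\dagger\|^2\big]^{1/2}\le C\,r_n(\delta).\tag{22}$$

*The constant $C$ depends only on $\mathbb M,\kappa,u,\tau,c_0,L,K$, in (iii) also on $I$, and in (iv) also on $\rho$. The threshold for $n$ depends only on these quantities and $\rho$.*

*Proof.* Let $n$ be so large that $h_0\le1$ and $\ln(\mathrm en)\le h_0^{-d}$.

In cases (i) and (iii) we have $\lambda_\alpha\le Ch_0^{2u}$ and $\overline{\mathscr N}(\alpha)\le Ch_0^{-d}$, using Lemma 3.2 in case (iii). So (14) and (17) give
$$\mathbf E\|\widehat f_\alpha-f^\dagger\|^2\le C\big(\rho^2h_0^{2\tau}+n^{-1}h_0^{-2u-d}\big)=2C\rho^2h_0^{2\tau},$$
which is (21).

In case (iv), Lemma 4.6 gives $\overline{\mathscr N}(\alpha_*)\le CN$. Both terms in (17) are then at most $Cr_n(\delta)^2$.

In case (ii), choose $c_*>0$ so small that $8\Psi(\lambda_{\alpha_k})\le V_k/2$ whenever $b_k\le c_*h_0$. Let $j_*$ be the first such index. For large $n$ we have $j_*\le j_n$, $V_{j_*}\le C\rho^2h_0^{2\tau}$ and $b_{j_*}^{-d}\ge\ln(\mathrm en)$.

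By (9), (17) and the choice of $\kappa_0$,
$$\mathbf P\big[\|\widehat f_k-f^\dagger\|^2>V_k\big]\le\exp(-b_k^{-d})\qquad\text{for }j_*\le k\le j_n.$$
The union of these events has probability smaller than any power of $1/n$. Outside this union $\widehat\jmath\le j_*$, and hence $\|\widehat f_{\widehat\jmath}-f^\dagger\|\le3\sqrt{V_{j_*}}$.

On the union we use
$$\|\widehat f_{\widehat\jmath}-f^\dagger\|\le2\sqrt{V_{j_n}}+\|\widehat f_{j_n}-f^\dagger\|.$$
By (9) and (17), the fourth moment of the right side grows at most polynomially in $n$. The Cauchy–Schwarz inequality shows that this contribution is negligible. ∎

**Remark 4.8.** Let $F$ be the Radon transform on the unit disc $\Omega$, with $\mathbb M=(0,2\pi)\times(-1,1)$ and $\mathscr B=\{f\in L^2(\Omega):0\le f\le K/2\}$. The Sobolev estimates in [15, Section II.5] give (12) and the stability hypothesis of Lemma 4.3 with $u=1/2$. Condition (13) is immediate. So for $f^\dagger\in B^\tau_{2,\infty}(\Omega)$ with $0<\tau<1/2$, the binned penalized maximum likelihood estimator converges at the rate $n^{-\tau/(2\tau+3)}$. It needs no offset, and the sinogram may vanish on open sets.

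### 4.3. Sharpness of the dependence on the offset

Let $\mathbb M=(0,1)^d$, identified with the torus $\mathbb T^d$, and let $\mathbb X=L^2(\mathbb T^d)$. Let $F=T$ be a linear operator that is an isomorphism $H^s(\mathbb T^d)\to H^{s+u}(\mathbb T^d)$ for all $|s|\le u$. An example is the convolution $(I-\Delta)^{-u/2}$. Let
$$\mathscr B=\{f:Tf\ge0\}\qquad\text{or}\qquad\mathscr B=\Big\{f:Tf\ge0,\ \int Tf\,dx=1\Big\}.$$
For $u>d/2$ the functional in (2) is strictly convex, coercive and lower semicontinuous, so its minimizer exists and is unique. By Lemma 4.3, the hypotheses of Theorem 4.7 hold uniformly on balls of $B^\tau_{2,\infty}$ for $0<\tau<u$. Recall that $H^\tau\subset B^\tau_{2,\infty}$.

**Theorem 4.9.** *In this setting let $u>d/2$, $0<\tau<u$ and $b=0$. There are $\rho,c>0$ with the following property. For all large $n$ and all $\delta\in[0,1]$ there is $f^\dagger\in\mathscr B$ with $\|f^\dagger\|_{H^\tau}\le\rho$ and $\int Tf^\dagger dx=1$ such that, in either noise model,*
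$$\mathbf P\Big[\inf_{\alpha>0}\|\widehat f_\alpha-f^\dagger\|\ge c\,r_n(\delta)\Big]\ge1-o(1).$$
*The term $o(1)$ tends to zero as $n\to\infty$, uniformly in $\delta$.*

*Proof.* We use the notation of Lemma 4.6. The constants $c,C$ may change from line to line and do not depend on $n,\delta,\alpha$. The intensity will have a dim plateau, where small $\alpha$ overfits, and a bright oscillating part, where large $\alpha$ oversmooths.

*Step 1: construction.* Fix an integer $k\ge2u$ and a function $\xi=\partial_1^k\xi_0\ne0$ with $\xi_0\in C_c^\infty((0,1)^d)$ and $|\xi|\le1$. Let $U$ be one of the strips
$$U_1=\{\tfrac16<x_1<\tfrac13\},\qquad U_2=\{\tfrac12<x_1<1\}.$$
For small $t$, place at least $ct^{-d}$ disjoint cubes of side $t$ in $U$. Let $\xi_{t,i}$ be the copies of $\xi$ rescaled to these cubes, with unchanged height.

Every signed sum $\Xi=\sum_i\pm\xi_{t,i}$ has mean zero and satisfies $|\Xi|\le1$ and
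$$\|\Xi\|_{L^2}\ge c,\qquad\|\Xi\|_{H^s}\le Ct^{-s}\quad(|s|\le k).\tag{23}$$
The upper bound is immediate for $s=\pm k$ and follows in between by interpolation.

Fix a smooth periodic $\chi\ge0$ with integral $1$, vanishing on $U_2$, with $\chi\ge1$ on $U_0:=\{\frac18<x_1<\frac38\}$. Using cubes in $U_1$, define
$$g_0:=\frac{\bar\delta}2+\Big(1-\frac{\bar\delta}2\Big)\chi,\qquad\zeta:=h^{u+\tau}\sum_i\xi_{h,i},\qquad g^\dagger:=g_0+\zeta,\qquad f^\dagger:=T^{-1}g^\dagger.$$
Then $g_0\ge1$ on $U_0$, and for large $n$ the function $g^\dagger$ is a probability density. By (23), $\|f^\dagger\|_{H^\tau}\le\rho$ for a fixed $\rho$.

*Step 2: a direction with large likelihood.* On $U_2$ we have $g^\dagger=\bar\delta/2$, and $\gamma$ is a constant in $[\bar\delta/2,3\bar\delta/2]$. Take cubes of side $\ell$ in $U_2$ and put $X_i:=n\int\xi_{\ell,i}\,dG_n$.

In the Poisson model the $X_i$ are independent and centred. Their variance is a fixed multiple of $\mu$, and their fourth moment is at most $C(\mu+\mu^2)\le2C\mu^2$. The Paley–Zygmund inequality gives $\mathbf P[|X_i|\ge c\sqrt\mu]\ge c$. Also, $nG_n(U_2)$ is Poisson with mean $n\bar\delta/4\ge N/4$. By the inequalities of Hoeffding and Chernoff,
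$$\sum_i|X_i|\ge cN\sqrt\mu\qquad\text{and}\qquad G_n(U_2)\le\bar\delta\tag{24}$$
hold with probability at least $1-2\mathrm e^{-cN}$. By (4) and (19), they hold with probability $1-o(1)$ in both models.

For $0<\theta\le1/4$ set
$$w_1:=\theta\bar\delta\mu^{-1/2}\sum_i\operatorname{sgn}(X_i)\,\xi_{\ell,i},\qquad z_1:=T^{-1}w_1.$$
Then $f^\dagger+z_1\in\mathscr B$ and $|w_1/\gamma|\le2\theta\mu^{-1/2}\le1/2$. We use $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, together with $\int w_1dx=0$, (19) and (24). This gives
$$\Lambda(g^\dagger+w_1)\ge\frac{2\theta}{3n\sqrt\mu}\sum_i|X_i|-\frac{8\theta^2\bar\delta}\mu\ge(c\theta-8\theta^2)\frac Nn.$$
Fix $\theta$ so that the right side equals $c_2\alpha_*r^2$ with $c_2>0$.

By (19) and (23),
$$\|z_1\|^2\le C\bar\delta^2\mu^{-1}\ell^{-2u}=Cr^2,\qquad\|z_1\|_{H^{-u}}^2\le C\bar\delta^2\mu^{-1}\le Ch^{2u}r^2.$$
Interpolation gives $\|z_1\|_{H^{-\tau}}\le Ch^\tau r=Cr^2$, and so $|\langle f^\dagger,z_1\rangle|\le Cr^2$. Consequently, for all $\alpha>0$,
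$$\mathscr J_\alpha(\widehat f_\alpha)\ge\mathscr J_\alpha(f^\dagger+z_1)\ge(c_2\alpha_*-C\alpha)\,r^2.\tag{25}$$

*Step 3: small $\alpha$.* By (9), (19) and (20), we can fix $R$ so large that $Z_{R\alpha_*}\le c_2\alpha_*r^2/4$ with probability $1-o(1)$.

Let $\alpha\le a\alpha_*$ with $a\le1$. Then (14) gives $\alpha\Psi(\lambda_\alpha)\le Ca\alpha_*r^2$. Comparing (25) with (15) for $\beta=R\alpha_*$, we find
$$\frac R{16}\|\widehat f_\alpha-f^\dagger\|^2\ge\Big(\frac{3c_2}4-Ca\Big)r^2.$$
Fix $a$ small enough. Then $\|\widehat f_\alpha-f^\dagger\|\ge cr$ simultaneously for all $\alpha\le a\alpha_*$.

*Step 4: large $\alpha$.* Expand in Fourier series and use $2u>d$. In both models,
$$\mathbf E\|\zeta(G_n-g^\dagger)\|_{H^{-u}}^2\le\frac{Ch^{2u+2\tau}}n=\frac{C(\alpha_*r^2)^2}N.$$
Hence, with probability $1-o(1)$,
$$\|\zeta(G_n-g^\dagger)\|_{H^{-u}}\le N^{-1/4}\alpha_*r^2.\tag{26}$$

Let $\alpha\ge a\alpha_*$, $\widehat g:=T\widehat f_\alpha$ and $s:=\|\widehat f_\alpha-f^\dagger\|$. We may assume $s\le r$. For large $n$, Sobolev's embedding then gives $\widehat g\ge1/2$ on $U_0$.

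Put $z:=T^{-1}\zeta$. Since $\widehat f_\alpha\pm tz\in\mathscr B$ for small $t$, the first order condition for (2) reads
$$\alpha\langle\widehat f_\alpha,z\rangle=\int q\,\zeta\,(dG_n-\widehat g\,dx),\qquad q:=\frac{\chi_1}{\widehat g+\delta}.\tag{27}$$
Here $\chi_1$ is a fixed smooth cutoff, equal to $1$ on $U_1$ and supported in $U_0$.

For $u>d/2$, the space $H^u$ is an algebra, and composition with a smooth function maps its bounded sets to bounded sets [19, Chapters 4 and 5]. Thus $\|q\|_{H^u}\le C$. By (23) and (26), the right side of (27) is at most
$$CN^{-1/4}\alpha_*r^2+\|\zeta\|_{H^{-u}}\|q(\widehat g-g^\dagger)\|_{H^u}\le C\alpha_*\big(N^{-1/4}r^2+rs\big).$$

For the left side, (23) and $\|\zeta\|_{H^u}\ge\|\zeta\|_{L^2}^2/\|\zeta\|_{H^{-u}}$ give $cr\le\|z\|\le Cr$. Moreover,
$$|\langle T^{-1}g_0,z\rangle|\le\|T^{-1}g_0\|_{H^u}\|z\|_{H^{-u}}\le C\|\zeta\|_{L^2}\le Ch^{u-\tau}r^2.$$
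Since $\widehat f_\alpha=z+T^{-1}g_0+(\widehat f_\alpha-f^\dagger)$, it follows that
$$\langle\widehat f_\alpha,z\rangle\ge cr^2-Ch^{u-\tau}r^2-Crs.$$
Dividing (27) by $\alpha\ge a\alpha_*$, we arrive at
$$cr^2\le C\big(h^{u-\tau}+N^{-1/4}\big)r^2+Crs.$$
As $\tau<u$, the first term on the right is $o(r^2)$. So $s\ge cr$ for large $n$, simultaneously for all $\alpha\ge a\alpha_*$. Together with Step 3 this proves the theorem. ∎

We close by comparing these results with earlier work. The exponent in (21) is the minimax exponent for $u$-times smoothing linear operators; see [1] for Poisson data and [24] for the general lower bound method. Part (iii) of Theorem 4.7, with fixed $\delta>0$, gives the optimal order that [20] obtained only conditionally. The conjecture of [20] is neither used nor proved here. Parts (i) and (ii) show that binning removes both the offset and the restriction $u>d/2$, also for nonlinear operators.

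For unbinned data, Theorems 4.7(iv) and 4.9 determine the worst-case rate for every $\delta\in[0,1]$. In the setting of Theorem 4.9, offsets $\delta_n\in[0,1]$ allow the optimal order if and only if $\liminf_n\delta_n>0$. For example, if $d=u=2$ and $\tau=1$, the penalized maximum likelihood estimator has the exact worst-case rate $n^{-1/11}$. The same estimator applied to binned counts attains $n^{-1/8}$.

The lower bound has two limitations. Its unfavourable solution depends on $n$ and $\delta$. It also concerns the constraint $Tf\ge0$, and we make no claim of sharpness for other constraints such as $f\ge0$.
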